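# An Elementary Analysis of the Fundamental Limit on MIMO Pole Identification

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies the estimation of the real poles of a stable or marginally stable linear system with $n$ states, $p$ inputs and $m$ outputs. Sun, Li and Mo proved that the Fisher information matrix of the poles has an eigenvalue that is superpolynomially small in $n/(pm)$, so that every unbiased estimator needs superpolynomially many samples. Their proof rests on a singular value bound obtained from Zolotarev's elliptic-function solution of a rational approximation problem. We give a short, self-contained proof that uses one substitution, one cosine series and a count of linear equations. It yields the full theorem with a smaller prefactor and a slightly larger exponent.

**Index Terms—** System identification, Fisher information matrix, Cramér–Rao bound, sample complexity, cosine series

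## I. Introduction

A basic question in the identification of Linear Time-Invariant (LTI) systems is how much data a prescribed accuracy requires. Finite sample upper bounds are available for particular methods, such as the Ho-Kalman algorithm [1]. In the other direction, Jedra and Proutiere [2] give system-specific lower bounds, and Tsiamis and Pappas [3] exhibit classes of systems whose sample complexity is exponential in the dimension. For partially observed systems, Bakshi et al. [4] relate hardness to nearly singular observability or controllability matrices, and Li et al. [5] study the hardness of locating poles through hypothesis testing.

Sun, Li and Mo [6], extending the single-input single-output analysis of [7], show that *every* Multiple-Input Multiple-Output (MIMO) system with poles in $[-1,1]$ is hard to identify when $\kappa=n/(pm)$ is large. Their main theorem [6, Theorem 4] states that the Fisher information matrix of the poles, for $N$ trajectories of length $K$, satisfies

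$$
\lambda_{\min}(\mathbf I(\boldsymbol\lambda))\le 16Nn^2(pm)^2\,\overline\delta^{\,2}K^5\rho^{-\frac{\lfloor\kappa\rfloor-3}{\log(2K)}},\qquad \rho=e^{\pi^2/4},\tag{1}
$$

where $\overline\delta$ measures the size of the input and output matrices. Their limit on pole estimation [6, Theorem 6] is the Cramér–Rao form of this statement.

The proof in [6], the only one we know, factors the Fisher information matrix, reduces one factor to a Hankel matrix, and invokes a bound of Beckermann and Townsend [8, Corollary 5.5]. That bound carries the difficulty. It needs a displacement rank inequality, a transfer between two Zolotarev problems, Zolotarev's solution by elliptic functions, and a theta product estimate. Webb's more recent framework for analytic kernels [9] also draws its sharp rates from Zolotarev numbers.

Another route to small singular values is polynomial approximation. Bernstein showed that Chebyshev coefficients of analytic functions decay geometrically [10, Theorem 8.1], and Little and Reade [11] used this to bound the eigenvalues of analytic kernels. The work closest in technique to ours is that of Han, Shetty and Shkrob [12, Lemma 3.4]. In a study of normal scale mixtures, they apply Bernstein's theorem in a logarithmic variable to approximate all decaying exponentials at a common rate. We use the same principle with the map $\tanh$ from a strip to the disc, which is familiar from sinc methods [13]. None of these ingredients is new. What we add is a substitution for which they prove (1) with its explicit constant, for poles of both signs and including $\pm1$.

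Our contributions are the following.

1. We prove a sharpening of (1) using no result deeper than Cauchy's integral theorem. No matrix factorization, rational approximation or special function beyond $\tanh$ is needed.
2. We deduce the covariance and sample complexity bounds of [6].
3. As a by-product, we show that the same lemma bounds the observability and Hankel matrices of stable systems.

Section II sets up the problem and bounds the Fisher information. Section III turns to sample complexity, Section IV gives the by-product, and Section V concludes. The main proofs are in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. We write $\sigma_j$ for the $j$-th largest singular value, $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme eigenvalues, and $\operatorname{cond}$ for the condition number. The derivative with respect to $\boldsymbol\lambda$ in the direction $a$ is $\partial_a$. Also, $x_+=\max\{x,0\}$, the imaginary unit is $\mathrm i$, and logarithms are natural. Finally, $\Omega\{f\}$ is a quantity bounded below by a positive constant times $f$.

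## II. Analysis of Fisher Information Matrix

### A. Problem Formulation

Consider the system

$$
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+v_k,\qquad A=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\tag{2}
$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^p$ and $y_k\in\mathbb R^m$. Put

$$
\overline\delta\triangleq\Big(\max_{i,j}|b_{ij}|\Big)\Big(\max_{i,j}|c_{ij}|\Big),\qquad \kappa\triangleq\frac n{pm},\qquad\rho\triangleq e^{\pi^2/4}.
$$

**Assumption 1.**

1. The poles $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)^\top\in[-1,1]^n$ are unknown, while $B$ and $C$ are known.
2. There are $N$ independent trajectories. Each starts from $x_0=\mathbf 0$ and consists of known inputs $u_0,\dots,u_{K-1}$ and outputs $y_1,\dots,y_K$, where $K\ge2$.
3. On each trajectory, $\sum_k\|u_k\|^2\le1$.
4. The noise vectors $v_k$ are i.i.d. $\mathcal N(\mathbf 0,I_m)$.

**Remark 1.** This is the setting of [6], except that we do not need the poles to be distinct or the realization to be minimal. Requiring $K\ge2$ loses nothing, because the Fisher information vanishes when $K=1$.

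Stack all the outputs as $Y=\mu(\boldsymbol\lambda)+v$, where $v$ is standard Gaussian. Up to a constant, the log-likelihood is $-\frac12\|Y-\mu(\boldsymbol\lambda)\|^2$, and its derivative in a direction $a\in\mathbb R^n$ is $v^\top\partial_a\mu$. The Fisher information matrix is therefore given by

$$
a^\top\mathbf I(\boldsymbol\lambda)\,a=\mathbb E\big[(v^\top\partial_a\mu)^2\big]=\|\partial_a\mu\|^2.\tag{3}
$$

### B. Smallest Eigenvalue of the Fisher Information Matrix

By (3), it suffices to find a direction in which moving the poles hardly changes the mean output. The next lemma provides one. Define

$$
\eta_K\triangleq\operatorname{arsinh}\Big(\frac{\pi}{2\log K}\Big).
$$

**Lemma 1.** *Let $K\ge2$, $\lambda_1,\dots,\lambda_n\in[-1,1]$ and $w_1,\dots,w_n\in\mathbb R^d$, and put $\omega=(\sum_i\|w_i\|^2)^{1/2}$. For every integer $r\ge0$ with $rd<n$, there is a unit vector $a\in\mathbb R^n$ such that*

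$$
\Big\|\sum_{i=1}^na_i\lambda_i^kw_i\Big\|\le10\,\omega\,(\log K)\,e^{-(r-1)\eta_K},\qquad k=0,\dots,K-1.\tag{4}
$$

**Remark 2.** The proof writes each pole as

$$
\lambda=\frac{\tanh(T\cos\phi)}{\tanh T},\qquad T=\tfrac12\log K,
$$

expands $\lambda^k$ in a cosine series in $\phi$, and chooses $a$ to cancel the first $r$ terms. Under the usual substitution $\lambda=\cos\phi$, the first $K$ powers stay bounded only in a complex strip of width of order $K^{-1/2}$. The hyperbolic tangent widens the strip to order $1/\log K$, which is the rate in (1).

Taking $d=pm$ leads to the main theorem.

**Theorem 1.** *Let Assumption 1 hold for the system (2), and let $\mathbf I(\boldsymbol\lambda)$ have full rank. Then*

$$
\lambda_{\min}(\mathbf I(\boldsymbol\lambda))\le14\,Nnpm\,\overline\delta^{\,2}K^5\rho^{-\frac{(\kappa-2)_+}{\log K}}.\tag{5}
$$

Inequality (5) implies (1) for all values of the parameters, since

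$$
14\,npm\le16\,n^2(pm)^2\qquad\text{and}\qquad\frac{(\kappa-2)_+}{\log K}\ge\frac{\lfloor\kappa\rfloor-3}{\log(2K)}.
$$

**Remark 3.** The bound of [8] allows nodes anywhere on the real line, whereas (1) concerns only poles in $[-1,1]$. Using this restriction from the start is what lets an elementary argument reach the constant $\pi^2/4$. There is even some room. The proof gives the rate $2\eta_K$ in place of $\pi^2/(4\log K)$, and $2\eta_K\log K\to\pi>\pi^2/4$ as $K\to\infty$.

## III. Analysis of Sample Complexity

The Cramér–Rao argument [14, Ch. 3] converts Theorem 1 into a limit on estimation.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $\widehat{\boldsymbol\lambda}$ be a possibly biased estimator with finite covariance. Suppose that the Jacobian $J$ of $\psi(\boldsymbol\lambda)=\mathbb E_{\boldsymbol\lambda}[\widehat{\boldsymbol\lambda}]$ satisfies $\sigma_n(J)\ge\nu>0$. Then*

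$$
\lambda_{\max}\big(\operatorname{Cov}[\widehat{\boldsymbol\lambda}]\big)\ge\frac{\nu^2\,\rho^{(\kappa-2)_+/\log K}}{14\,Nnpm\,\overline\delta^{\,2}K^5}.\tag{6}
$$

*In particular, with an absolute implied constant,*

$$
\lambda_{\max}\big(\operatorname{Cov}[\widehat{\boldsymbol\lambda}]\big)=\Omega\left\{\frac{\nu^2}{N\overline\delta^{\,2}}\exp\Big[\frac{\pi^2\kappa}{4\log K}-\log(npm)-5\log K\Big]\right\}.\tag{7}
$$

Statement (7) is [6, Theorem 6], improved by a factor $npm$.

Now let $\kappa>2$, and suppose that an unbiased estimator, for which $\nu=1$, achieves $\lambda_{\max}(\operatorname{Cov}[\widehat{\boldsymbol\lambda}])\le\epsilon$. By (6),

$$
\beta NK^5\ge\rho^{(\kappa-2)/\log K}\qquad\text{for every }\beta\ge14\,\epsilon\,npm\,\overline\delta^{\,2}.\tag{8}
$$

We specialize this to the two regimes studied in [6].

**(I) Many short trajectories.** Let $K=\lceil x\rceil+1$, where $x=n/m\ge\kappa$. Then $x\le K\le x+2\le2x$, so

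$$
0\le\frac{\kappa}{\log x}-\frac{\kappa}{\log K}\le\frac{2\kappa}{x\log^2x}\le\frac2{\log^22}.
$$

Hence (8) gives

$$
N=\Omega\left\{\frac1{\epsilon\overline\delta^{\,2}}\exp\Big[\frac{\pi^2\kappa}{4\log(n/m)}-6\log n-\log(pm)+5\log m\Big]\right\}.
$$

This exceeds the corresponding bound of [6] by a factor $npm$.

**(II) One long trajectory.** For $N=1$, taking logarithms in (8) gives

$$
5\log^2K+\log\beta\,\log K\ge\frac{\pi^2(\kappa-2)}4.
$$

Solving this quadratic inequality in $\log K>0$, we obtain

$$
K\ge\beta^{-1/10}\exp\Big[\tfrac1{10}\sqrt{5\pi^2(\kappa-2)+\log^2\beta}\,\Big].
$$

Replacing $\kappa-2$ by $\kappa$ changes the right side by a factor of at most $e^{\pi/\sqrt{10}}$. The choice $\beta=16\epsilon(\overline\delta npm)^2$ then gives the single-trajectory bound of [6].

## IV. Analysis of Observability and Hankel Matrices

The sensitivity of the Ho-Kalman and MOESP algorithms is governed by the following matrices [1], [6]:

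$$
O=\begin{bmatrix}C^\top&\cdots&(CA^{K_1-1})^\top\end{bmatrix}^\top,\qquad Q=\begin{bmatrix}B&\cdots&A^{K_2-1}B\end{bmatrix},\qquad H=OQ.
$$

**Corollary 1.** *Let the system (2) have its poles in $[-1,1]$, let $O$ and $Q$ have rank $n$, and let $K_1\ge2$. Put $r=\lfloor(n-1)/m\rfloor$ and $\theta=10\sqrt{K_1}\,(\log K_1)\,e^{-(r-1)\eta_{K_1}}$. Then*

$$
\operatorname{cond}(O)\ge\frac1{\theta\sqrt m},\qquad\sigma_n(H)\le\theta\,n\overline\delta\sqrt{pmK_2}.
$$

*The same statement holds with $(O,m,K_1)$ and $(Q,p,K_2)$ interchanged.*

*Proof.* Apply Lemma 1 to the columns of $C$. The sums in (4) are the blocks $CA^ka$ of $Oa$, so $\sigma_n(O)\le\theta\|C\|_{\rm F}$. The first claim follows from $\|C\|_{\rm F}\le\sqrt m\|O\|$. For the second,

$$
\sigma_n(H)\le\sigma_n(O)\|Q\|\le\theta\|C\|_{\rm F}\sqrt{K_2}\,\|B\|_{\rm F}\le\theta\,n\overline\delta\sqrt{pmK_2}.
$$

Transposing the system gives the last claim. ∎

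**Remark 4.** Corollary 1 is a variant of [6, Lemma 1] and does not replace it. It has a faster rate in $n/m$ but a worse prefactor, and the condition number bounds of [6] also allow unstable poles. Neither result is needed for Theorems 1 and 2.

## V. Conclusion

We have given an elementary proof of the limit of Sun, Li and Mo on identifying real poles. After one substitution, the first $K$ powers of a pole have cosine coefficients that decay at a common geometric rate, with exponent of order $1/\log K$. Cancelling one frequency takes $pm$ linear equations, so about $n/(pm)$ frequencies can be cancelled. These two facts account for the exponent in the theorem. We do not claim that the constant in the exponent is optimal.

## References

[1] S. Oymak and N. Ozay, "Revisiting Ho–Kalman-based system identification: Robustness and finite-sample analysis," *IEEE Trans. Autom. Control*, vol. 67, no. 4, 2022.

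[2] Y. Jedra and A. Proutiere, "Sample complexity lower bounds for linear system identification," arXiv:1903.10343, 2019.

[3] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," arXiv:2104.01120, 2021.

[4] A. Bakshi, A. Liu, A. Moitra, and M. Yau, "A new approach to learning linear dynamical systems," arXiv:2301.09519, 2023.

[5] J. Li, Y. Lu, Y. Mo, and J. Chen, "Identification with orthogonal basis functions: Convergence speed, asymptotic bias, and rate-optimal pole selection," arXiv:2512.21096, 2025.

[6] S. Sun, J. Li, and Y. Mo, "Finite sample analysis of MIMO systems identification," arXiv:2310.11790, 2023.

[7] J. Li, S. Sun, and Y. Mo, "Fundamental limit on SISO system identification," in *Proc. IEEE Conf. Decision and Control*, 2022.

[8] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, no. 4, 2017.

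[9] M. Webb, "Low-rank approximation of analytic kernels," arXiv:2509.14017, 2025.

[10] L. N. Trefethen, *Approximation Theory and Approximation Practice*, extended ed. SIAM, 2019.

[11] G. Little and J. B. Reade, "Eigenvalues of analytic kernels," *SIAM J. Math. Anal.*, vol. 15, no. 1, 1984.

[12] Y. Han, A. Shetty, and J. Shkrob, "An empirical Bayes perspective on heteroskedastic mean estimation," arXiv:2603.13499, 2026.

[13] F. Stenger, *Numerical Methods Based on Sinc and Analytic Functions*. Springer, 1993.

[14] S. M. Kay, *Fundamentals of Statistical Signal Processing: Estimation Theory*. Prentice Hall, 1993.

## Appendix

### A. Proof of Lemma 1

Write $\eta=\eta_K$ and $T=\frac12\log K$, so that $T\sinh\eta=\pi/4$ and $\tanh T=\frac{K-1}{K+1}$. Let

$$
g(z)=\frac{\tanh(T\cos z)}{\tanh T}.
$$

If $|\operatorname{Im}z|\le\eta$, then $|\operatorname{Im}(2T\cos z)|\le2T\sinh\eta=\pi/2$, so $\zeta=e^{2T\cos z}$ has nonnegative real part. Hence $\tanh(T\cos z)=\frac{\zeta-1}{\zeta+1}$ is analytic and of modulus at most $1$ on this closed strip. For $0\le k\le K-1$ we thus have, on the strip,

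$$
|g(z)^k|\le\Big(1+\frac2{K-1}\Big)^{K-1}\le e^2.
$$

The function $g^k$ is even and $2\pi$-periodic. By Cauchy's theorem, the path in its Fourier coefficient $\frac1{2\pi}\int_{-\pi}^{\pi}g(z)^ke^{\mathrm ijz}\,dz$ can be moved to $\operatorname{Im}z=\eta$, where $|e^{\mathrm ijz}|=e^{-j\eta}$. Therefore, for real $\phi$,

$$
g(\phi)^k=\sum_{j\ge0}\gamma_{kj}\cos(j\phi),\qquad|\gamma_{kj}|\le2e^2e^{-j\eta}.\tag{9}
$$

Since $g(0)=1$ and $g(\pi)=-1$, there are real $\phi_i$ with $\lambda_i=g(\phi_i)$. Set

$$
W_j=\sum_{i=1}^na_i\cos(j\phi_i)\,w_i\in\mathbb R^d.
$$

The conditions $W_j=\mathbf 0$ for $0\le j<r$ are $rd<n$ homogeneous linear equations in $a$, so some unit vector $a$ satisfies them. By Cauchy–Schwarz, $\|W_j\|\le\omega$ for all $j$. Now (9) gives

$$
\Big\|\sum_{i=1}^na_i\lambda_i^kw_i\Big\|=\Big\|\sum_{j\ge r}\gamma_{kj}W_j\Big\|\le2e^2\omega\,\frac{e^{-(r-1)\eta}}{e^\eta-1}.
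$$

This proves (4), because $e^\eta-1\ge\sinh\eta=\frac{\pi}{2\log K}$ and $4e^2/\pi<10$. ∎

### B. Proof of Theorem 1

Let $w_i\in\mathbb R^{m\times p}$ be the product of the $i$-th column of $C$ and the $i$-th row of $B$. Then

$$
CA^kB=\sum_i\lambda_i^kw_i,\qquad\omega^2\triangleq\sum_i\|w_i\|_{\rm F}^2\le npm\,\overline\delta^{\,2}.
$$

For a unit vector $a$, put $M_k=\sum_ia_i\lambda_i^kw_i$. On one trajectory, with $u_s=\mathbf 0$ for $s<0$, the mean of $y_t$ is $\sum_{k=0}^{K-1}CA^kB\,u_{t-1-k}$. Its derivative in the direction $a$ is

$$
\sum_{k=1}^{K-1}k\,M_{k-1}\,u_{t-1-k}.
$$

Each delayed input sequence $(u_{t-1-k})_{t=1}^K$ has norm at most $1$, and $\sum_{k<K}k\le K^2/2$. Applying the triangle inequality on each trajectory and summing the squares in (3), we get

$$
\lambda_{\min}(\mathbf I(\boldsymbol\lambda))\le\|\partial_a\mu\|^2\le\frac{NK^4}4\max_{0\le k\le K-2}\|M_k\|_{\rm F}^2.\tag{10}
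$$

If $\kappa\le2$, then (5) follows from (10) and the trivial bound $\|M_k\|_{\rm F}\le\omega$.

Let $\kappa>2$. Then $K\ge3$, since for $K=2$ a unit solution of the $pm<n$ equations $M_0=\mathbf 0$ would make $\mathbf I(\boldsymbol\lambda)$ singular by (10). Choose $a$ by Lemma 1, with $d=pm$ and $r=\lceil\kappa\rceil-1$. As $r-1\ge\kappa-2$, inequality (10) yields

$$
\lambda_{\min}(\mathbf I(\boldsymbol\lambda))\le25\,Nnpm\,\overline\delta^{\,2}K^4(\log K)^2\,e^{-2(\kappa-2)\eta_K}.\tag{11}
$$

It remains to compare constants. The maximum of $(\log x)^2/x$ on $x\ge1$ is $4/e^2$, so $25(\log K)^2\le14K$. Next, $\operatorname{arsinh}$ is concave on $[0,\infty)$ and $\operatorname{arsinh}(3/2)>1.19>3\pi/8$, so $\operatorname{arsinh}y\ge\pi y/4$ on $[0,3/2]$. For $K\ge3$, the point $y=\pi/(2\log K)$ lies in this interval, and so

$$
2\eta_K\ge\frac{\pi^2}{4\log K}.
$$

Inserting both estimates in (11) gives (5). ∎

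### C. Proof of Theorem 2

Let $a$ be a unit eigenvector for $\lambda_{\min}(\mathbf I(\boldsymbol\lambda))$, and put $\xi=v^\top\partial_a\mu$. Then $\mathbb E[\xi]=0$, and $\mathbb E[\xi^2]=\lambda_{\min}(\mathbf I(\boldsymbol\lambda))$ by (3). With $\Delta_s=\mu(\boldsymbol\lambda+sa)-\mu(\boldsymbol\lambda)$, the Gaussian likelihood ratio gives

$$
\psi(\boldsymbol\lambda+sa)=\mathbb E_{\boldsymbol\lambda}\Big[\widehat{\boldsymbol\lambda}\,\exp\big(v^\top\Delta_s-\tfrac12\|\Delta_s\|^2\big)\Big].
$$

Since $\Delta_s$ is a polynomial in $s$, the $s$-derivative of the exponential is bounded for $|s|\le1$ by $ce^{c\|v\|}$ for some constant $c$. This bound and $\widehat{\boldsymbol\lambda}$ are both square integrable, so we may differentiate under the expectation at $s=0$. Using $\mathbb E[\xi]=0$, we find

$$
Ja=\mathbb E\big[(\widehat{\boldsymbol\lambda}-\psi(\boldsymbol\lambda))\,\xi\big].
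$$

Taking the inner product with $Ja/\|Ja\|$ and applying Cauchy–Schwarz, we obtain

$$
\nu^2\le\|Ja\|^2\le\lambda_{\max}\big(\operatorname{Cov}[\widehat{\boldsymbol\lambda}]\big)\,\lambda_{\min}(\mathbf I(\boldsymbol\lambda)).
$$

Together with Theorem 1, this is (6). Finally, $K\ge2$ implies $\rho^{(\kappa-2)_+/\log K}\ge\rho^{-2/\log2}\,\rho^{\kappa/\log K}$, which gives (7). ∎
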